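# The Generalized Minimum Spanning Tree Problem on Random Points: Limit Theorems and a Branch-and-Cut Lower Bound for Large Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

This article analyzes random Euclidean instances of the Generalized Minimum Spanning Tree Problem. There are $m$ clusters, each made of $\rho$ independent points of $[0,1]^d$, $d\ge2$, with a common distribution, and one seeks a shortest tree on exactly one point per cluster. For every fixed $\rho$ and every distribution, the optimum divided by $m^{(d-1)/d}$ is shown to converge almost surely. For $\rho\ge2$ the limit does not follow the Beardwood–Halton–Hammersley integral formula. A limit law is also proved for bounded densities when $\rho\to\infty$ and $\rho=o(m^{d-1})$. Both results extend to generalized tours and group Steiner trees. Finally, for uniform points and every sufficiently large fixed $\rho$, the linear relaxation has a constant gap with high probability. The gap survives the four families of cuts of Feremans, Labbé and Laporte and all valid inequalities supported on a small constant fraction of the clusters. Branch-and-cut with these cuts and with branching on clusters then needs exponentially many nodes.

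**Key words:** generalized minimum spanning tree problem, probabilistic analysis, subadditive Euclidean functionals, integrality gap, branch-and-cut.

## Résumé

On étudie l'arbre recouvrant minimum généralisé sur $m$ groupes de $\rho$ points indépendants et de même loi dans $[0,1]^d$, $d\ge2$. Pour $\rho$ fixé, l'optimum divisé par $m^{(d-1)/d}$ converge presque sûrement. Pour la loi uniforme et $\rho$ fixé assez grand, la relaxation linéaire garde avec grande probabilité un écart relatif constant, même après l'ajout de toutes les inégalités valides portant sur une petite fraction des groupes.

**Mots-clefs :** arbre recouvrant minimum généralisé, analyse probabiliste, séparation et coupes.

## 1 Introduction

Our aim is to determine how the optimal value and the polyhedral bounds of the *Generalized Minimum Spanning Tree Problem* (GMSTP) behave on large random Euclidean instances. In this problem, the vertices of a graph $G=(V,E)$ are divided into clusters $V_k$, $k\in K$. A *transversal* is a set made of one vertex from each cluster, and the GMSTP asks for a cheapest tree whose vertex set is a transversal. It was proposed by Myung, Lee and Tcha [15] as a model for linking local networks through one gateway each.

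Feremans, Labbé and Laporte [8] studied the associated polytope and designed a branch-and-cut algorithm. They tested it on uniform points of a square, grouped at random into at most 40 clusters. The average root bounds they report for these instances are within 2.5% of the optimum, yet several instances with 200 vertices remained unsolved. Their experiments raise two questions. What is the optimum of a large instance of this type? Do the polyhedral bounds stay close to it?

For singleton clusters, the first question is answered by the theory of Beardwood, Halton and Hammersley [3]. The minimum spanning tree of $m$ independent points of the unit cube with density $f$ has length asymptotic to $\beta\, m^{(d-1)/d}\int f^{(d-1)/d}$ (Steele [18], Yukich [19]). The proofs cut the cube into subcubes and solve a smaller instance in each. This fails for larger clusters, because almost every cluster is spread over several subcubes. For the planar generalized traveling salesman problem, Carlsson, Behroozi, Devulapalli and Meng [4] obtain asymptotic upper and lower bounds that differ by a constant factor. Aldous and Krikun [1] prove limit theorems for tours through a given proportion of the points, with no clusters. To our knowledge, convergence has not been established for any cluster size $\rho\ge2$.

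The second question has been studied for the ordinary traveling salesman problem. Frieze and Pegden [10], answering a question of Goemans and Bertsimas [11], show that the Held–Karp bound has a constant gap on random points. Pegden and Sevekari [16] add comb inequalities of bounded size. Both articles use a fixed unfavorable configuration that occurs many times, and both derive search trees of size $\exp(n/\mathrm{polylog}\,n)$ on $n$ points.

We prove a limit theorem for every fixed cluster size and every distribution on the cube, and another for growing clusters and bounded densities. For uniform points and sufficiently large fixed clusters, we answer the second question in the negative. The gap does not come from a local configuration. It persists under all valid inequalities supported on a small constant fraction of the clusters.

Section 2 gives the model and states the three theorems. The limit theorems are proved in Section 3. In Section 4 the optimum is separated from a percolation constant, and in Section 5 the polyhedral bounds are shown to approach that constant. Section 6 concludes.

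## 2 Model and main results

### 2.1 Random Euclidean instances

Fix $d\ge2$ and put $\alpha=(d-1)/d$. There are $m=|K|$ clusters of $\rho$ vertices each. The $n=\rho m$ vertices are independent points with law $\mu$ on $[0,1]^d$. Any two vertices of different clusters are joined by an edge whose cost is their distance. Let $L(S)$ be the length of a minimum spanning tree of a finite multiset $S$, with $L(\emptyset)=0$. The optimal value is
$$Z=\min\{L(S): S \text{ is a transversal}\}.$$
We write *w.h.p.* for "with probability tending to 1 as $m\to\infty$". The letter $C$ denotes constants that depend only on $d$ and may change from line to line. Further dependence is shown by a letter subscript.

Let $f$ be the density of the absolutely continuous part of $\mu$. Take the image of the measure $f(x)\,dx$ under the map $x\mapsto f(x)^{-1/d}$, and add an atom at $0$ equal to the singular mass of $\mu$. The quantile function $w_\mu$ of this law is the *spacing profile* of $\mu$. It satisfies $\int_0^1w_\mu=\int f^\alpha$, and $w_\mu\equiv1$ for the uniform law. Let $L^1_+$ be the cone of nonnegative integrable functions on $[0,1]$.

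**Theorem 1 (Fixed cluster size).** *For every $d\ge2$ and $\rho\ge1$ there is a functional $\Psi_\rho$ on $L^1_+$ such that, for every law $\mu$ on $[0,1]^d$,*
$$Z/m^{\alpha}\longrightarrow\Psi_\rho(w_\mu)\qquad\text{almost surely and in mean.}$$
*The functional is concave, nondecreasing, positively homogeneous, Lipschitz and invariant under rearrangement. The constant $\beta_\rho=\Psi_\rho(1)$ is positive, and*
$$\beta_\rho\operatorname{ess\,inf}w\le\Psi_\rho(w)\le\beta_\rho\int_0^1w. \tag{1}$$
*If $\rho\ge2$, the ratio $\Psi_\rho(w_\mu)/\int f^\alpha$ takes arbitrarily small values as $\mu$ varies.*

Thus the uniform law is asymptotically the most expensive, and the classical integral formula holds for all laws only when $\rho=1$. For growing clusters, only the maximum of the density matters.

**Theorem 2 (Growing cluster size).** *The limit $\beta_\infty=\lim_{\rho\to\infty}\rho^{1/d}\beta_\rho$ exists and is positive and finite. If $\mu$ has a bounded density $f$, and $\rho=\rho(m)\to\infty$ with $\rho=o(m^{d-1})$, then*
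$$(\rho\|f\|_\infty)^{1/d}\,Z/m^\alpha\longrightarrow\beta_\infty\qquad\text{in mean.}$$

### 2.2 Formulation and valid inequalities

The formulation of [8] has a binary variable $x_e$ for each edge and a binary variable $y_v$ for each vertex. Write $x(F)$ and $y(S)$ for sums of variables, $E(S)$ for the edges inside $S$, and $E(S:T)$ for the edges between $S$ and $T$. The constraints are
$$y(V_k)=1\quad(k\in K),\qquad x(E)=m-1,\qquad x(E(S))\le y(S)-1\quad(S\text{ contains a cluster}). \tag{2}$$

Four families of valid inequalities are given in [8]. For the first, let $u,v$ lie in different clusters, let $S_u,S_v$ be the other vertices of these two clusters, and let $\tilde K$ index at least two further clusters. The *Hammock* inequality is
$$(|\tilde K|-1)x_{uv}+y_u+y_v+\sum_{k\in\tilde K}x(E(V_k:S_u\cup S_v))+x(E(S_u:S_v))\le|\tilde K|+1. \tag{3}$$
The other three families have the form
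$$x(F)\le(q-1)/2,\qquad q\text{ odd}. \tag{4}$$
In the *Odd Cycle* and *Odd Clique-Matching* inequalities, $F$ lies within $q$ clusters, and the edges of $F$ at any one vertex all lead to the same cluster. In the *Odd Hole* inequalities, $F$ consists of $q$ cyclically ordered edges, and any two consecutive edges meet some cluster at different vertices. We need no other property of these families.

We allow many more cuts. For $J\subseteq K$, let $\mathcal T_J$ be the convex hull of the incidence vectors of the trees of $G$ that have exactly one vertex in $V_k$ for each $k\in J$. These trees are unrestricted in the other clusters. Put
$$\mathcal P_j=\bigcap_{|J|=j}\mathcal T_J\qquad(1\le j\le m).$$
These polytopes decrease with $j$. The first already satisfies (2), and the last is the GMSTP polytope.

Every valid inequality whose variables lie within $j$ clusters holds on $\mathcal P_j$. Indeed, let $J\ne K$. A tree defining $\mathcal T_J$ induces a forest on the clusters of $J$. This forest extends to a GMSTP solution without new edges inside these clusters, by attaching everything to one vertex of another cluster.

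Let $\mathcal R_j$ be the set of points of $\mathcal P_j$ satisfying all inequalities of the four families, whatever their size. Let $z_j$ be the minimum cost over $\mathcal R_j$.

In a *branch-and-cut tree of level $j$*, each node allows a nonempty subset of each cluster, and the root allows all vertices. A branching splits the allowed subset of one cluster into two nonempty parts. The *bound* of a node is the minimum cost of a point of $\mathcal R_j$ whose $y$ vanishes outside the allowed subsets. This is the branching rule of [8], and the bounds are at least as strong as those used there.

**Theorem 3 (Polyhedral gap).** *Let $\mu$ be uniform. There are constants $\tau>0$, $\gamma>0$ and $\rho_0$, depending only on $d$, with the following properties.*

1. *For all $\rho\ge\rho_0$ we have $\rho^{1/d}\beta_\rho\ge(1+\gamma)\tau$.*
2. *Let $\varepsilon>0$, and fix $\rho$ sufficiently large in terms of $d$ and $\varepsilon$. There is $\delta>0$ such that w.h.p. $|\rho^{1/d}z_j/m^\alpha-\tau|\le\varepsilon$ for all $1\le j\le\delta m$.*
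3. *Fix $\rho\ge\rho_0$. There is $\delta>0$ such that w.h.p. every branch-and-cut tree of level at most $\delta m$, all of whose leaves have bound at least $Z/(1+\gamma/2)$, has at least $2^{\delta m}$ leaves.*

Hence, when $m\to\infty$ and then $\rho\to\infty$, all these relaxations have the same integrality ratio $\beta_\infty/\tau>1$.

## 3 Probabilistic analysis

### 3.1 Preliminary results

Parts (a) to (c) of the first lemma are classical (see [19]).

**Lemma 1.** *Let $S,S'$ lie in a cube of side $s$.*

(a) *$L(S)\le Cs|S|^\alpha$ and $L(S\cup S')\le L(S)+L(S')+Cs$.*

(b) *$|L(S)-L(S')|\le Cs\,|S\triangle S'|^\alpha$.*

(c) *If the cube is divided into $q^d$ equal subcubes $Q_i$, then $L(S)\le\sum_iL(S\cap Q_i)+C_0sq^{d-1}$, where $C_0=1+\sqrt d$.*

(d) *For fixed disjoint compact sets $A_1,\dots,A_r$, we have $L(S)=\sum_jL(S\cap A_j)+o(|S|^\alpha)$, uniformly over $S\subseteq\bigcup_jA_j$.*

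(e) *For a fixed compact set $A$ of volume zero, we have $L(S)=o(|S|^\alpha)$, uniformly over $S\subseteq A$.*

**Proof.** We use the first bound in (a), and the fact that some minimum spanning tree has all degrees at most a constant $D=D(d)$ [19]. The second bound in (a) needs one joining edge.

For (b), adding $k$ points costs at most $Csk^\alpha$ by (a). After deleting $k$ points, the tree is repaired by connecting their at most $Dk$ neighbors. For (c), order the subcubes so that consecutive ones share a face, and link the nonempty ones in this order.

In (d), an edge between two different sets has length bounded away from zero, so a minimum spanning tree has $O(|S|^\alpha)$ such edges. Delete them. Within each $A_j$, connecting one point of each component costs $O(|S|^{\alpha^2})$. This gives one inequality, and (a) gives the other.

In (e), for any $\varepsilon>0$ and large $q$, the set $A$ meets at most $\varepsilon q^d$ subcubes. Then (a), (c) and Hölder's inequality give $L(S)\le Cs\varepsilon^{1/d}|S|^\alpha+C_0sq^{d-1}$. □

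**Lemma 2 (Stability).** *Changing, adding or deleting $k$ clusters changes $Z$ by at most $Ck^\alpha$. Instances drawn from two laws at total variation distance $\varepsilon$ can be coupled so that $\mathbb E|Z-Z'|\le C(\varepsilon\rho m)^\alpha$. Moreover $(Z-\mathbb EZ)/m^\alpha\to0$ almost surely and in mean.*

**Proof.** The first claim follows from Lemma 1(b). The second follows by coupling the points one by one and using Jensen's inequality.

For the third we argue as in Rhee [17]. Take any set of instances of probability at least $1/2$. With probability at least $1-2e^{-\varepsilon^2m/2}$, a random instance differs from a member of this set in at most $\varepsilon m$ clusters [14]. So $Z$ is within $C(\varepsilon m)^\alpha$ of its median, except with probability $4e^{-\varepsilon^2m/2}$. Since $Z/m^\alpha$ is bounded, the claim follows by the Borel–Cantelli lemma. □

The next lemma makes it possible to partition the cube. It is a zero-temperature counterpart of the convexity used in the interpolation method for spin glasses and sparse random graphs (Guerra and Toninelli [12], Franz and Leone [9], Bayati, Gamarnik and Tetali [2]). No monotonicity of the cost is required. This matters because adding a point can shorten a minimum spanning tree.

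**Lemma 3 (Convexity).** *Let $\Lambda\ge0$ be a bounded measurable function of $m$ points. Let the clusters be independent, with $V_k$ made of $\rho$ independent points of law $\mu_k$. Then*
$$\mathbb E\min_{v_1\in V_1,\dots,v_m\in V_m}\Lambda(v_1,\dots,v_m)$$
*is a convex function of each $\mu_k$ separately.*

**Proof.** Condition on all clusters except $V_k$. Let $g(v)$ be the minimum of $\Lambda$ over the choices in these clusters when the $k$-th argument equals $v$. The function $g$ does not depend on $V_k$. The conditional expectation is therefore
$$\mathbb E\min_{v\in V_k}g(v)=\int_0^\infty\mu_k(\{g>t\})^\rho\,dt,$$
which is convex in $\mu_k$. □

### 3.2 A weighted model

Let $r$ be a power of $2^d$ and let $w\in\mathbb R_+^r$. In the *weighted model*, the vertices are independent and uniform on the disjoint union of $r$ copies of the unit cube. A transversal $S$, with part $S_j$ in copy $j$, costs
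$$L_w(S)=r^{-1/d}\sum_{j=1}^rw_jL(S_j).$$
Let $a_w(m)$ be the expected optimum. Lemma 2 remains true with constants depending on $w$. The case $r=1$, $w=1$ is the uniform GMSTP.

**Proposition 1.** *The limit $\Psi_\rho(w)=\lim a_w(m)/m^\alpha$ exists. If $N_\lambda$ is a Poisson variable of mean $\lambda>0$, then*
$$\Psi_\rho(w)\lambda^\alpha\le\mathbb E\,a_w(N_\lambda)+C_w, \tag{5}$$
*where $C_w$ does not depend on $\rho$ or $\lambda$.*

**Proof.** Divide the unit cube into $q^d$ equal subcubes $Q_i$. Let $\nu_i$ be the uniform law on the $r$ copies of $Q_i$. The law of a vertex is the average of the $\nu_i$.

Apply Lemma 3 to each cluster in turn. It shows that $a_w(m)$ is at most the expected optimum when each cluster first draws an index $i$ uniformly, and then draws all its points from $\nu_i$. The clusters with a given index form an instance of the weighted model, scaled by $1/q$. Solve these instances separately and apply Lemma 1(c) in each copy. This gives
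$$a_w(m)\le q^{d-1}\big(\mathbb E\,a_w(M)+C_w\big),$$
where $M$ is binomial with parameters $m$ and $q^{-d}$.

Take $q=\lceil(m/\lambda)^{1/d}\rceil$ and let $m\to\infty$. Then $M$ converges in law to $N_\lambda$. The expectations also converge, because $a_w(k)=O(k^\alpha)$ and $\mathbb EM$ is bounded. Hence
$$\limsup_m\frac{a_w(m)}{m^\alpha}\le\frac{\mathbb E\,a_w(N_\lambda)+C_w}{\lambda^\alpha}.$$
For integer $\lambda$, Lemma 2 gives $\mathbb E\,a_w(N_\lambda)=a_w(\lambda)+O(\lambda^{\alpha/2})$. Letting $\lambda\to\infty$ shows that the upper limit is at most the lower limit. Both claims follow. □

We identify $w$ with the step function equal to $w_j$ on $[(j-1)/r,j/r)$.

**Proposition 2.** *The value $\Psi_\rho(w)$ depends only on this step function. It extends to a concave, nondecreasing, positively homogeneous, Lipschitz and rearrangement invariant functional on $L^1_+$ satisfying (1).*

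**Proof.** Let $w'$ be obtained by repeating each coordinate of $w$ exactly $2^d$ times. In each of the $r$ copies, replace the uniform law by the uniform law on $2^d$ disjoint closed subcubes of side $(1-\varepsilon)/2$. By Lemma 2, this changes $a_w(m)/m^\alpha$ by $O(\varepsilon^\alpha)$. By Lemma 1(d) and scaling, the new ratio tends to $(1-\varepsilon)\Psi_\rho(w')$. Letting $\varepsilon\to0$ gives $\Psi_\rho(w)=\Psi_\rho(w')$.

For fixed $r$, the optimum is a minimum of linear functions of $w$ with nonnegative coefficients, and its law is invariant under permutations of the coordinates. So $\Psi_\rho$ is concave, nondecreasing, homogeneous and symmetric. Monotonicity gives the first inequality in (1). Averaging over permutations gives the second.

If copy $j$ receives $n_j$ vertices, then $L(S_j)\le Cn_j^\alpha$ for every transversal, and $\mathbb En_j^\alpha\le(\rho m/r)^\alpha$. Therefore
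$$|\Psi_\rho(w)-\Psi_\rho(\tilde w)|\le C\rho^\alpha\|w-\tilde w\|_1 .$$
The step functions are dense in $L^1_+$, and monotone rearrangement is a contraction in $L^1$. All the properties thus extend by continuity. □

### 3.3 Arbitrary distributions

The positivity claims in Theorems 1 and 2 follow from (7) below. We now prove the other claims.

**Proof of Theorem 1.** By Lemma 2 it is enough to study $\mathbb EZ$. Call $\mu$ *elementary* if it has the following form, with $r$ a power of $2^d$. It spreads mass $1/r$ uniformly on each of $p\le r$ disjoint closed cubes, of sides $s_1,\dots,s_p$. Its remaining mass lies on a compact set of volume zero disjoint from these cubes.

For such a law, put $w_j=r^{1/d}s_j$ for $j\le p$ and $w_j=0$ for $j>p$. This is a rearrangement of $w_\mu$. Map each copy $j\le p$ of the weighted model onto the $j$-th cube, and replace each point of the other copies by an independent point from the singular part. The result is an instance with law $\mu$. By Lemma 1(d) and (e), the costs of corresponding transversals differ by $o(m^\alpha)$, uniformly. Hence $\mathbb EZ/m^\alpha\to\Psi_\rho(w_\mu)$.

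Elementary laws are dense in total variation. First restrict the singular part to a compact null set carrying nearly all its mass. Next approximate $f$ in $L^1$ by a function of integral less than 1 that is a positive constant on each of finitely many disjoint closed cubes avoiding this set, and zero elsewhere. For large $r$, a cube on which the constant is $h$ can be nearly filled with disjoint closed cubes of volume $1/(rh)$. Put all the remaining mass on the restricted singular part, or on a single point if there is none.

Let elementary laws $\mu_i$ tend to $\mu$ in total variation. Their densities $f_i$ tend to $f$ in $L^1$. So the laws defining $w_{\mu_i}$ converge weakly, and $w_{\mu_i}\to w_\mu$ almost everywhere. Also $\int f_i^\alpha\to\int f^\alpha$, so $w_{\mu_i}\to w_\mu$ in $L^1$ by Scheffé's lemma. Lemma 2 and Proposition 2 now give $\mathbb EZ/m^\alpha\to\Psi_\rho(w_\mu)$.

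Finally, let $\mu$ have a uniform part of mass $1/r$ and one atom. Then $w_\mu$ is a rearrangement of $(r^{1/d},0,\dots,0)$, and $\int f^\alpha=r^{-\alpha}$. In the weighted model, only the clusters lying entirely in copy 1 need to use that copy. Their expected number is $mr^{-\rho}$, so $\Psi_\rho(w_\mu)\le Cr^{-\rho\alpha}$. For $\rho\ge2$ the ratio tends to zero as $r\to\infty$. □

### 3.4 Growing clusters

**Lemma 4.** *If $\mu$ has a density, then $\mathbb EZ\le C_\mu\rho^{-1/d}m^\alpha$ for all $m$ and $\rho$.*

**Proof.** Take an interior Lebesgue point of $f$ at which $f$ is positive. There are nested cubes $Q_1,\dots,Q_\rho$ centered at this point, with $\mu(Q_j)=j/\rho$ and side at most $C_\mu(j/\rho)^{1/d}$. Each cluster selects a point in the first cube that it meets. The expected number of clusters for which this cube is $Q_j$ is at most $m(1-(j-1)/\rho)^\rho\le me^{1-j}$. Add these groups of points in order, and use Lemma 1(b) in $Q_j$. This gives
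$$\mathbb EZ\le C_\mu\sum_j(j/\rho)^{1/d}(me^{1-j})^\alpha\le C_\mu\rho^{-1/d}m^\alpha.\qquad\square$$

**Proof of Theorem 2.** Define $\beta_\infty=\liminf\rho^{1/d}\beta_\rho$, which is finite by Lemma 4. Put $Y=(\rho\|f\|_\infty)^{1/d}Z/m^\alpha$. The assumption on $\rho$ means that $\rho^{-1/d}m^\alpha\to\infty$, so bounded additive errors in $Z$ are negligible. There are three steps.

*1. Upper bound.* Fix $\varepsilon\in(0,1/4)$ and a positive integer $\sigma$. Choose an interior Lebesgue point $x_0$ with $f(x_0)\ge(1-\varepsilon)\|f\|_\infty$. Let $Q$ be a cube centered at $x_0$ with $\mu(Q)=(1+2\varepsilon)\sigma/\rho$. Its volume is asymptotic to $\mu(Q)/f(x_0)$. After rescaling, the law $\mu(\cdot\mid Q)$ tends to the uniform law in total variation.

Reserve $\lceil\varepsilon\rho\rceil$ points of each cluster. The number of its other points in $Q$ tends in law to a Poisson variable of mean at least $(1+\varepsilon/2)\sigma$. Call the cluster *short* if this number is below $\sigma$. The limiting probability $p$ of being short tends to zero as $\sigma\to\infty$.

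From each cluster that is not short, keep the first $\sigma$ unreserved points in $Q$. Apply Theorem 1 and Lemma 2 to this instance, which has at most $m$ clusters. Apply Lemma 4 to the reserved points of the short clusters, and join the two trees. We obtain
$$Y\le\Big(\frac{1+2\varepsilon}{1-\varepsilon}\Big)^{1/d}\sigma^{1/d}\beta_\sigma+\Delta,\qquad\limsup_m\mathbb E|\Delta|\le C_\mu\varepsilon^{-1/d}p^\alpha.$$
Let $\sigma\to\infty$ along a sequence attaining the lower limit, and then let $\varepsilon\to0$. This proves
$$\mathbb E(Y-\beta_\infty)^+\to0. \tag{6}$$
Apply (6) to the uniform law, with $\rho(m)$ running through all integers so slowly that $\mathbb EY-\rho^{1/d}\beta_\rho\to0$. It follows that $\rho^{1/d}\beta_\rho\to\beta_\infty$.

*2. Lower bound for the uniform law.* Let $a(k)$ be the expected optimum with $k$ clusters of size $\rho$. By Lemmas 1(a) and 4,
$$a(k)\le a(m)+C\rho^{-1/d}(k-m)^\alpha+C\quad(k\ge m),\qquad a(k)\le C\rho^{-1/d}m^\alpha\quad(k<m).$$
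Use (5) with $\lambda=(1+\varepsilon)m$. Since $\Pr(N_\lambda<m)\to0$, we get
$$\beta_\rho m^\alpha\le a(m)+C(\varepsilon^\alpha+o(1))\rho^{-1/d}m^\alpha+C.$$
Hence $\liminf\mathbb EY\ge\beta_\infty$.

*3. Lower bound for a bounded density.* Draw uniform clusters of size $\rho'=\lceil(1+\varepsilon)\|f\|_\infty\rho\rceil$, with optimum $Z'$. Accept each point $v$ with probability $f(v)/\|f\|_\infty$. The first $\rho$ accepted points of a cluster form a cluster of law $\mu$. Fewer than $\rho$ points are accepted with probability $e^{-\Omega(\rho)}$, and in that case we draw a new cluster from $\mu$. Lemma 2 gives
$$\mathbb EZ'\le\mathbb EZ+Cm^\alpha e^{-\Omega(\rho)}.$$
Apply step 2 to $Z'$ and let $\varepsilon\to0$. Then $\liminf\mathbb EY\ge\beta_\infty$, which together with (6) proves the theorem. □

**Corollary 1.** *Theorems 1 and 2 also hold, with other functionals and constants, for the shortest tour through a transversal and for the shortest connected network meeting every cluster.*

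**Proof.** The only geometric input so far is Lemma 1. Parts (a) to (c) are classical for tours and Steiner trees, with another $C_0$ [19], and they imply (e).

For tours, the deletion in the proof of (d) leaves $O(|S|^\alpha)$ paths. They can be patched within each $A_j$ by a tour and a matching on their endpoints, at cost $O(|S|^{\alpha^2})$. For Steiner trees, the coarea inequality gives disjoint neighborhoods of the $A_j$ whose boundaries meet the tree in $O(|S|^\alpha)$ points. Cut there and reconnect as before. Positivity holds because both lengths are at least $L/2$. □

## 4 The optimum and the percolation constant

From now on $\mu$ is uniform, and the cube is dilated to have volume $n$. Theorem 1 then reads $Z/m\to\rho^{1/d}\beta_\rho$. We generate an instance by drawing the set $V$ of $n$ points first, and then an independent uniform partition of $V$ into $m$ clusters of size $\rho$.

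### 4.1 Trees without cluster constraints

The constant $\tau$ is the least possible length per vertex of a large tree on a freely chosen subset of the points. It is the analogue for trees of the path constant of Aldous and Krikun [1]. We adapt their device of comparing length with a reward per vertex.

Let $\Pi_t$ be a Poisson process of intensity 1 on $[0,t]^d$. Define
$$g_c(t)=\mathbb E\max_{S\subseteq\Pi_t}\big(c|S|-L(S)\big),\qquad\tau=\inf\{c>0: g_c(t)>C_0t\text{ for some }t\ge1\}.$$

**Lemma 5.** *We have $0<\tau<\infty$. As $n\to\infty$, the following hold with probability tending to 1.*

(a) *If $0<c<\tau$, every $S\subseteq V$ satisfies $L(S)\ge c|S|-n^{2/3}$.*

(b) *If $c>\tau$, some $U\subseteq V$ satisfies $L(U)\le c|U|$ and $|U|\ge\theta n$, where $\theta>0$ depends only on $c$ and $d$.*

**Proof.** Clearly $g_c(1)>C_0$ for large $c$. For positivity take $c=1/\lambda$. Jensen's inequality and a sum over all labeled trees give
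$$e^{\lambda g_c(t)}\le1+t^d\sum_{k\ge1}e^k\,\frac{k^{k-2}}{k!}\Big(\int_{\mathbb R^d}e^{-\lambda|u|}\,du\Big)^{k-1}.$$
For large $\lambda$ the right side is at most $1+2e^2t^d$, and then $g_c(t)\le C_0t$ for all $t\ge1$.

(a) Choose $\varepsilon>0$ with $c(1+\varepsilon)^{1/d}<\tau$. Couple $V$ with a Poisson process of intensity $1+\varepsilon$ that contains it with probability tending to 1. By scaling, the maximum of $c|S|-L(S)$ over subsets of this process has expectation $O(n^{1/d})$. It is nonnegative, so Markov's inequality applies.

(b) Choose $\varepsilon>0$ with $c'=c(1-\varepsilon)^{1/d}>\tau$, and $t$ with $g_{c'}(t)>C_0t$. Couple $V$ with a Poisson process of intensity $1-\varepsilon$ that it contains with probability tending to 1. Rescale this process to intensity 1, and take the largest grid of $q^d$ subcubes of side $t$ that fits in its cube. Let $U$ be the union of the maximizers of $c'|S|-L(S)$ in these subcubes. By Lemma 1(c) and the law of large numbers,
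$$c'|U|-L(U)\ge q^d\big(g_{c'}(t)-C_0t-o(1)\big)=\Omega(n).$$
Scaling back gives both properties. □

Applying (a) to an optimal transversal gives
$$\rho^{1/d}\beta_\rho\ge\tau\qquad\text{for all }\rho. \tag{7}$$

### 4.2 Strict inequality

We now show that (7) is strict, uniformly for large $\rho$. A fixed set of $O(m)$ points misses a positive fraction of the clusters. So optimal transversals must vary widely as the partition varies. When a few new points are added to the cube, this freedom lets us find a short tree that passes close to unusually many of them. If (7) were nearly tight, attaching these points would contradict Lemma 5(a).

**Proposition 3.** *There are $\gamma>0$ and $\rho_0$, depending only on $d$, such that $\rho^{1/d}\beta_\rho\ge(1+\gamma)\tau$ for all $\rho\ge\rho_0$.*

**Proof.** There are four steps. Throughout, $\rho$ is fixed and $m$ is large.

*1. Cells and territories.* Let $b_0=1+\sup_\rho\rho^{1/d}\beta_\rho$ and $s_0=\min\{1,\tau/(4\sqrt d)\}$. Tile the cube with *cells* of a common side $s\in[s_0/2,s_0]$. A cell has volume at most 1 and diameter at most $\tau/4$. Put $A=\lceil4(2/s_0)^d\rceil$, so that $Am$ cells have total volume at least $4m$.

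Group the cells into cubic *blocks* of $\ell^d$ cells, where $\ell$ is chosen below. A tree of length at most $b_0m$, drawn with straight edges, is covered by a walk of length at most $2b_0m$. Each part of this walk of length $\ell s$ meets at most $3^d$ blocks. So the tree meets at most $C_1m/\ell$ blocks, for an integer $C_1=C_1(d)$.

Call a connected union of at most $C_1m/\ell$ closed blocks a *territory*. In a graph of bounded degree, the number of connected sets of $k$ nodes containing a given node is at most exponential in $k$. Hence there are at most $e^{C_2m/\ell}$ territories, with $C_2=C_2(d)$.

For a large constant $B$, put
$$\kappa=e^{-4B}/2,\qquad\ell=\lceil16C_2/\kappa\rceil.$$
There are then at most $e^{\kappa m/16}$ territories. We choose $B$ so that w.h.p.
$$\text{every set of at most $Am$ cells of one territory holds at most $Bm$ vertices.} \tag{8}$$
By the binomial tail bound, (8) fails with probability at most
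$$e^{\kappa m/16}\,(eC_1\ell^{d-1})^{Am}\,(eA/B)^{Bm}.$$
Since $\log\ell=4B+O(1)$, the logarithm of this bound is $m(O(B)-B\log B)$. So a suitable $B$ exists and depends only on $d$. Under (8), a territory holds at most $Mm$ vertices, where $M=C_1\ell^{d-1}B$.

*2. A small set misses many clusters.* Assume $\rho\ge4B$. Fix $V$, and let $\mathbf P$ be the uniform law on its partitions into clusters. Let $X\subseteq V$ with $|X|\le Bm$. A given cluster avoids $X$ with probability at least $(1-2B/\rho)^\rho\ge2\kappa$. The indicators of these events are negatively associated [13], so the Chernoff bound applies [6]:
$$\mathbf P(\text{at most $\kappa m$ clusters avoid }X)\le e^{-\kappa m/4}. \tag{9}$$

*3. Many cells are likely to be visited.* Let $\rho^{1/d}\beta_\rho<b\le b_0$. By Theorem 1, w.h.p. the set $V$ satisfies both (8) and $\mathbf P(Z\le bm)\ge1/2$. Fix such a $V$, and choose an optimal transversal $S$ for each partition. By the pigeonhole principle there are a territory and a set $\mathcal E_0$ of partitions, with
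$$\mathbf P(\mathcal E_0)\ge\tfrac12e^{-\kappa m/16},$$
such that on $\mathcal E_0$ the set $S$ lies in this territory and $L(S)\le bm$.

Put $\eta=\kappa/(2M)$. For nonempty $\mathcal E\subseteq\mathcal E_0$, call a cell *likely* if $\mathbf P(S\text{ meets the cell}\mid\mathcal E)\ge\eta$. We claim that
$$\mathbf P(\mathcal E)\ge\tfrac12e^{-\kappa m/8}\quad\Longrightarrow\quad\text{more than $Am$ cells are likely.} \tag{10}$$
Suppose not. Likely cells lie in the territory, so by (8) the set $X$ of vertices in likely cells has $|X|\le Bm$. Every other vertex of the territory belongs to $S$ with conditional probability below $\eta$. The conditional mean of $|S\setminus X|$ is therefore at most $\eta Mm=\kappa m/2$. By Markov's inequality,
$$\mathbf P(|S\setminus X|\le\kappa m)\ge\tfrac14e^{-\kappa m/8}.$$
Each cluster avoiding $X$ contributes a vertex to $S\setminus X$. This contradicts (9) and proves (10).

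*4. Adding new points.* Choose $\zeta\in(0,1/2]$, depending only on $d$, with $\eta^{2\zeta}\ge e^{-\kappa/16}$. Put $k=\lfloor2\zeta m\rfloor$. Start with $\mathcal E=\mathcal E_0$, and draw $\lfloor\zeta n\rfloor$ new independent uniform points one at a time. If a point falls in a cell that is likely for the current $\mathcal E$, accept it, and restrict $\mathcal E$ to the partitions for which $S$ meets that cell. Stop accepting after $k$ acceptances.

At all times $\mathbf P(\mathcal E)\ge\eta^k\mathbf P(\mathcal E_0)\ge\frac12e^{-\kappa m/8}$. By (10), until we stop, each new point is accepted with conditional probability at least $4m/n$. A binomial variable with these parameters has mean $4\zeta m-O(1)$, so w.h.p. $k$ points are accepted.

The final set $\mathcal E$ is nonempty. Take one of its partitions, and let $S^+$ consist of its transversal $S$ and the accepted points. Each accepted point shares a cell with a point of $S$. Hence
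$$|S^+|=m+k,\qquad L(S^+)\le bm+k\tau/4.$$

The old and new points together form an independent uniform sample. Dilating it by a factor at most $(1+\zeta)^{1/d}\le1+\zeta/2$ brings it to density 1. Lemma 5(a) holds for all its subsets at once. So for each $c<\tau$, w.h.p.
$$(1+\zeta/2)L(S^+)\ge c(m+k)-o(m).$$
Comparing the two estimates and letting $c\to\tau$ gives
$$b+\zeta\tau/2\ge\tau(1+2\zeta)(1-\zeta/2)\ge\tau(1+\zeta).$$
Let $b$ decrease to $\rho^{1/d}\beta_\rho$. The proposition follows with $\gamma=\zeta/2$ and $\rho_0=4B$. □

## 5 Polyhedral analysis and branch-and-cut

### 5.1 A cheap fractional solution

The relaxation escapes Proposition 3 by using a cheap tree on $Nm$ vertices with weight $1/N$. For large $N$, such a tree has about $N$ vertices in most clusters. We turn it into a point of $\mathcal R_j$. The use of local sparsity to build consistent local distributions follows the approach to lift-and-project gaps of Charikar, Makarychev and Makarychev [5].

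**Proposition 4.** *Let $c>\tau$, and fix $\rho$ sufficiently large in terms of $c$ and $d$. There is $\delta>0$ such that w.h.p. the following holds. For every set $I$ of at most $\delta m$ vertices from distinct clusters, $\mathcal R_{\lfloor\delta m\rfloor}$ contains a point of cost at most $cm$ with $y_v=1$ for all $v\in I$.*

**Proof.** Fix $\tau<c_1<c_2<c_3<c$. There are five steps. None of the events required to hold w.h.p. depends on $I$.

*1. Balancing the clusters.* By Lemma 5(b), choose $U$ as a function of $V$ alone, with $|U|\ge\theta n$ and $L(U)\le c_1|U|$. Put $N=\lfloor|U|/m\rfloor$, so that $\theta\rho-1\le N\le\rho$.

Given $V$, each $|U\cap V_k|$ is hypergeometric, with mean $|U|/m$ and variance at most $\rho$. So $\sum_k\big||U\cap V_k|-N\big|$ has mean at most $(\sqrt\rho+1)m$. Exchanging the clusters of two vertices changes this sum by at most 2. By the bounded differences inequality for permutations [14], it is w.h.p. at most $3m\sqrt\rho$.

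Add and delete this many vertices to obtain a set $U'$ with exactly $N$ vertices in every cluster. By Lemma 1(b),
$$L(U')\le c_1(N+1)m+C\rho^{1-\alpha/2}m\le c_2Nm$$
for large $\rho$, since $\theta$ does not depend on $\rho$. Fix such a $\rho$, large enough also to ensure $N\ge2$.

The construction uses constants $\ell$, $\varepsilon$, $R$ and $\delta$, which are chosen in this order at the end of step 3.

*2. Local sparsity.* Call a nonempty set of $j$ clusters *dense* if its points carry a forest with more than $(1+\varepsilon)(j-1)$ edges, all of length at most $R$. In this definition an edge may join two points of one cluster. Call a cluster *bad* if it belongs to a dense set of at most $\delta m$ clusters.

A dense set of size $j$ carries such a forest with exactly $t=j+\lfloor\varepsilon(j-1)\rfloor$ edges. A given labeled forest with $t$ edges has all its edges of length at most $R$ with probability at most $(CR^d/n)^t$. For $j\le\delta m$, the expected number of dense sets of size $j$ is thus at most
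$$\binom mj\binom{(j\rho)^2}{t}\Big(\frac{CR^d}n\Big)^t\le\Big(\frac{em}j\Big)^j\Big(\frac{C'j}m\Big)^t\le(eC')^j(C'\delta)^{\lfloor\varepsilon(j-1)\rfloor},$$
where $C'$ depends on $d,\rho,R$. For small $\delta$, the last expression multiplied by $j$ is summable over $j\ge1$. So the expected number of bad clusters is bounded, and w.h.p. there are at most $\sqrt m$ of them.

*3. The fractional point.* We build a set $H$ of *hubs*, with at most one per cluster. Start with $H=I$, and add a vertex of each bad cluster that has no hub. Then scan the cubes of a grid of side $\ell$. Whenever the current cube contains a vertex of a cluster without a hub, add one such vertex to $H$. For large $m$ we have $|H|\le\xi m$, where $\xi=2\delta+2\rho\ell^{-d}$.

Call the clusters without a hub *free*. Every vertex $v$ of a free cluster has a hub $h(v)$ in its own grid cube. Let $W$ be the part of $U'$ in the free clusters. By Lemma 1,
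$$L(H)\le C_\rho\xi^\alpha m,\qquad L(W)\le c_2Nm+C_\rho\xi^\alpha m.$$

Root a minimum spanning tree of $W$ with degrees at most $D$, and measure depth by distance to the root along the tree. Divide the depths into intervals of length $R/2$, with a uniform random offset. Delete the edges whose ends fall in different intervals. For some offset, at most $2L(W)/R$ edges are deleted.

Call the remaining components *pieces*. Each piece is a rooted tree of diameter at most $R$. It has at most one vertex in each cluster, because free clusters are not bad. Let $p(v)$ be the parent of $v$ in its piece.

Set $y=1$ on $H$ and $y=1/N$ on $W$. Set $x=1$ on a minimum spanning tree of $H$ with degrees at most $D$. If $v\in W$ is the root of a piece, set $x_{v,h(v)}=1/N$. For every other $v\in W$, set
$$x_{v,p(v)}=(1-2\varepsilon)/N,\qquad x_{v,h(v)}=2\varepsilon/N.$$
All other coordinates are zero. The cost is at most
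$$L(H)+\frac{L(W)}N+\sqrt d\,\ell\Big(2\varepsilon m+1+\frac{2L(W)}{NR}\Big).$$
Choose $\ell$ large, then $\varepsilon$ small, then $R$ large, and finally $\delta$ small. The cost is then at most $c_3m$, and step 2 applies.

*4. The point lies in $\mathcal T_J$ whenever $|J|\le\delta m$.* We construct a random tree with mean incidence vector $(x,y)$ and exactly one vertex in each cluster of $J$. Its vertex set will contain $H$ and lie in $H\cup W$. We may therefore assume that all clusters of $J$ are free.

Form a bipartite graph $\Gamma$ whose nodes are the clusters of $J$ and the pieces. Each $v\in W$ lying in a cluster of $J$ defines an edge of $\Gamma$, between its cluster and its piece. Suppose $a\ge1$ clusters and $b$ pieces span $t$ edges. Joining the corresponding vertices by a star inside each piece gives a forest with at least $t-b$ edges, all of length at most $R$. The $a$ clusters do not form a dense set, so
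$$t\le b+(1+\varepsilon)(a-1)\le(1+\varepsilon)(a+b-1).$$

By Edmonds' theorem [7], a nonnegative edge vector is a convex combination of forests if every nonempty node set $X$ spans weight at most $|X|-1$. Hence there is a random forest $\Phi$ of $\Gamma$ containing each edge with probability $1/(1+\varepsilon)$. Call $v\in W$ *detached* if it defines an edge of $\Gamma$ outside $\Phi$. This has probability at most $\varepsilon$.

Given $\Phi$, root each of its components, including isolated nodes. Working away from the roots, switch each piece on or off and let each cluster of $J$ pick one of its $N$ vertices in $W$, as follows.

- A root piece is on with probability $1/N$. A root cluster picks uniformly.
- A piece linked to its parent cluster by $v$ is on exactly when that cluster picks $v$.
- A cluster linked to its parent piece by $v$ picks $v$ if the piece is on. Otherwise it picks uniformly among its other $N-1$ vertices in $W$.

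By induction, given $\Phi$, every piece is on with probability $1/N$ and every pick is uniform.

In the clusters of $J$, *select* the picked vertices. In the other free clusters, select the vertices of $W$ whose piece is on. Given $\Phi$, each vertex of $W$ is selected with probability $1/N$. A vertex that is not detached is selected exactly when its piece is on.

Let $\pi_v\ge1-2\varepsilon$ be the probability that neither $v$ nor $p(v)$ is detached. If this event occurs and $v$ is selected, then $p(v)$ is selected too, and we join $v$ to $p(v)$ with probability $(1-2\varepsilon)/\pi_v$. Every selected vertex $v$ not joined to its parent in this way is joined to $h(v)$. Together with the tree on $H$, these edges form a tree of $G$. It has exactly one vertex in each cluster of $J$, and its mean incidence vector is $(x,y)$. Thus $(x,y)\in\mathcal P_{\lfloor\delta m\rfloor}$.

*5. Inequalities with large support.* W.h.p. every grid cube holds $O(\log m)$ vertices, so all degrees in the support of $x$ are $O(\log m)$. In (3), only $O(\log m)$ indices $k$ then have $x(E(V_k:S_u\cup S_v))>0$. Adding any other index to $\tilde K$ raises the right side by 1 and the left side by $x_{uv}\le1$. So every Hammock inequality follows from one on $O(\log m)$ clusters, which holds by step 4.

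An inequality (4) involves at most $2q$ clusters, so it holds by step 4 if $2q\le\delta m$. For all $q$ we have $x(F)\le q/2$. For Odd Cycle and Odd Clique-Matching inequalities, this follows by summing the valid inequalities $x(E(\{v\}:V_k))\le y_v$ over the vertices $v$ met by $F$, with $V_k$ the cluster to which $F$ joins $v$. For Odd Holes, it follows by summing $x_e+x_{e'}\le1$ over consecutive edges. Each of these inequalities involves at most three clusters.

Let $(\bar x,\bar y)$ be the mean of a uniform random spanning tree on a fixed transversal containing $H$. Then $\bar x_e=2/m$ on the edges inside this transversal. At most $q$ of them belong to $F$, so $\bar x(F)\le q/4$ for $m\ge8$.

With $\lambda=4/(\delta m)$, replace $(x,y)$ by $(1-\lambda)(x,y)+\lambda(\bar x,\bar y)$. Since $(\bar x,\bar y)$ lies in the GMSTP polytope, the properties already checked are preserved, and $y=1$ on $I$. If $2q>\delta m$, the new point satisfies
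$$x(F)\le q/2-\lambda q/4\le(q-1)/2.$$
It therefore lies in $\mathcal R_{\lfloor\delta m\rfloor}$. The cost has increased by at most $\lambda m\sqrt d\,n^{1/d}=o(m)$, so it is at most $cm$. □

### 5.2 Size of the search tree

**Proof of Theorem 3.** Part 1 is Proposition 3.

For part 2, the upper bound on $z_j$ is Proposition 4 with $I=\emptyset$. A point of $\mathcal P_1$ is the mean of a random tree with $m$ vertices on average. By Lemma 5(a), w.h.p. every such point costs at least $(\tau-\varepsilon)m$. Undoing the dilation gives the stated normalization.

For part 3, choose $c$ with $\tau<c<\tau(1+\gamma)/(1+\gamma/2)$, and increase $\rho_0$ so that Proposition 4 applies. By Theorem 1 and part 1, w.h.p. $cm<Z/(1+\gamma/2)$.

At a node of depth at most $\delta m$, at most $\delta m$ clusters have been restricted. Let $I$ consist of one allowed vertex from each of them. The point given by Proposition 4 is feasible at this node, so the bound of the node is at most $cm$. Hence no such node is a leaf, and the tree has at least $2^{\delta m}$ leaves. □

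## 6 Conclusion

We have proved limit laws for the random Euclidean GMSTP, for every fixed cluster size and every distribution on the cube, and for bounded densities when $\rho\to\infty$ with $\rho=o(m^{d-1})$. They rest on the convexity of the expected optimum in the law of each cluster, and they also hold for generalized tours and group Steiner trees. For uniform points and large fixed clusters, the optimum and the polyhedral bounds are governed by two different constants, $\beta_\infty>\tau$. Closing this gap with the cuts and the branching rule considered here takes exponentially many nodes.

The constants have not been evaluated. Our proof gives a very small $\gamma$ and a non-explicit $\rho_0$, so Theorem 3 cannot be applied to the cluster sizes tested in [8]. Whether the same gap occurs for every $\rho\ge2$ remains open.
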